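# A Sharp Worst-Case Convergence Condition for Compressed Annealing with Several Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed annealing lowers a temperature while raising a penalty multiplier, called pressure. Ohlmann, Bean and Henderson (2004) showed that its convergence in probability is decided by a series involving only the deepest nonglobal local minimum. We show that this fails once two constraints have their own nondecreasing multipliers, and we determine by how much. Throughout, neighbors are generated symmetrically and a state may propose itself.

Suppose that stage $j$ of a run takes $L_j$ steps at temperature $\theta_j$ and fixed multipliers. Suppose also that there are at most $r$ nonglobal local minima, with depth bounds $D_{1,j},\dots,D_{r,j}$ that are nondecreasing in $j$. For any number of multipliers, the algorithm converges if
$$\sum_j\prod_{i=1}^r\min\{1,L_je^{-D_{i,j}/\theta_j}\}=\infty .$$
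When the bounds are affine in a reference pressure whose increments are at least proportional to the largest bound, a path with $3r$ states and two multipliers shows that this condition cannot be weakened. For constant depth bounds and logarithmic cooling, the worst-case critical constant is therefore the sum of the depths, where Hajek's is their maximum. We also find the worst-case constant for multipliers of order $k^a$ at step $k$. Finally, we give a nine-state instance on which no series test of Hajek's kind characterizes convergence.

Keywords: simulated annealing, penalty multipliers, cooling schedules, time-inhomogeneous Markov chains.

## 1 Introduction

Let $\mathcal S$ be a finite set, let $f$ be a cost on $\mathcal S$, and let $p_1,\dots,p_m\ge0$ measure the violations of $m$ constraints. We study the problem
$$\begin{array}{lll}\mathbf{CP}&\text{minimize}&f(x)\\&\text{subject to:}&p_1(x)=\dots=p_m(x)=0,\quad x\in\mathcal S,\end{array}$$
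which is assumed to be feasible. Local search can pass through infeasible states if it works with the relaxation
$$\mathbf{RP}(\lambda)\qquad\text{minimize}\quad v(x,\lambda)=f(x)+\lambda\cdot p(x)\quad\text{over }x\in\mathcal S.$$
Here $p=(p_1,\dots,p_m)$, and the pressure vector $\lambda\in[0,\infty)^m$ has one multiplier for each constraint. At step $k$, compressed annealing makes a Metropolis move for $\mathbf{RP}(\lambda_k)$ at temperature $\tau_k$. The temperature falls to zero and the multipliers rise to infinity.

### 1.1 Multipliers and Annealing

For unconstrained problems, Hajek (1988) proved that annealing converges in probability to the global minima exactly when $\sum_k e^{-d^*/\tau_k}=\infty$. Here $d^*$ is the greatest depth of a nonglobal local minimum. Yao (2000) and Robini et al. (2002) gave sufficient conditions in the presence of a growing penalty.

Ohlmann et al. (2004) found the exact condition when all constraints share one multiplier. For large scalar $\lambda$, the greatest depth has the form $S^*+\lambda P^*$, and convergence is equivalent to
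$$\sum_k\exp\bigl(-[S^*+\lambda_kP^*]^+/\tau_k\bigr)=\infty.\tag{1}$$
The other local minima play no part in either criterion.

Annealing with a general time-dependent energy was studied by Frigerio and Grillo (1993), Löwe (1996), and Del Moral and Miclo (1999). Their sufficient conditions concern bounded energies that change slowly, and they too are governed by a single critical height. Wah et al. (2007) use a separate multiplier for each constraint. Their multipliers are part of the random state and do not follow a monotone schedule.

It is well known that a changing environment can carry a random walk in a chosen direction. This is the ratchet effect surveyed by Reimann (2002). Avin et al. (2008) obtain exponential cover times on evolving graphs in this way. Amir et al. (2020) give related examples, and note that rescaling can make a changing environment monotone. Our examples use these ideas. Our sufficient condition is related to the representation of absorption times of homogeneous reversible chains by their Dirichlet eigenvalues (Miclo, 2010).

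### 1.2 Motivation and Results

Constraints measured in different units invite separate multipliers. One might expect (1) to survive this change, with the current greatest depth in place of $S^*+\lambda_kP^*$. We show that the resulting condition is neither sufficient nor necessary.

The main result, Theorem 1, identifies its replacement for symmetric generation matrices with positive diagonal. Each stage of the run contributes a product, with one factor for every local minimum. Divergence of the sum of these products guarantees convergence for any number of multipliers. Under a lower bound on the pressure increments, two multipliers already make it necessary in the worst case. The example has the same local minima and depths as a one-multiplier instance, and its two multipliers can be kept within an arbitrarily small percentage of each other.

Corollary 1 measures the loss. Suppose that the depths are bounded by constants $S_1\ge\dots\ge S_r$ and that $\tau_k=c/\ln(k+2)$. One multiplier requires $c\ge S_1$ in the worst case, whereas two or more require $c\ge S_1+\dots+S_r$. If the multipliers are $O(k^a)$ with $0<a<1$, the worst-case threshold is
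$$c^*(a)=\max_{1\le l\le r}\frac{S_1+\dots+S_l}{a+l(1-a)}.\tag{2}$$

Theorem 2 explains why we seek a worst-case condition. Repeating every step of a schedule $R$ times has no effect on (1). With two multipliers, the set of $R$ for which the algorithm converges can be any set of positive integers.

Section 2 defines the depths and builds the main example. Section 3 gives the Markov chain model and states the results. Section 4 proves sufficiency, Section 5 analyzes the example, and Section 6 treats repeated schedules. Section 7 assembles the proofs of the main result and its corollary.

## 2 Dynamics of Several Multipliers

An *instance* consists of $\mathcal S$, $f$, $p$ and a stochastic matrix $\Gamma$ that generates candidate moves. Let $G$ be the set of optimal solutions of $\mathbf{CP}$, and let $f^*$ be their cost. We exclude the trivial case $G=\mathcal S$. The following two assumptions are in force throughout, and all our examples satisfy them.

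**Assumption 1.** *The matrix $\Gamma$ is symmetric and irreducible, and its diagonal entries are positive.*

**Assumption 2.** *The schedules are deterministic. The temperatures $\tau_k>0$ are nonincreasing and tend to zero. Every coordinate of $\lambda_k$ is nonnegative, nondecreasing and unbounded.*

### 2.1 The Depths of the Local Minima

Let $u$ be a real function on $\mathcal S$. A state $y$ is *accessible from $x$ at height $h$* if the graph of $\Gamma$ has a path from $x$ to $y$ on which $u\le h$. A state $x$ is a *local minimum* if no state of smaller value is accessible from it at height $u(x)$. Local minima joined by a path on which $u$ is constant are counted as one.

The *depth* of a nonglobal local minimum $x$ is the least $d$ such that a state of smaller value is accessible from $x$ at height $u(x)+d$. List the depths of all nonglobal local minima as
$$d_1(u)\ge d_2(u)\ge\cdots,$$
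and continue the list with zeros. We write $d_i(\lambda)$ for $d_i(v(\cdot,\lambda))$.

### 2.2 A Path with Elevators

Fix $M>0$ and affine functions $D_i(\mu)=S_i+\mu P_i$ for $1\le i\le r$, where $P_1\ge\dots\ge P_r\ge0$. The *elevator path* has the $3r$ states
$$g,\ b_1,\ s_1,\ e_1,\ b_2,\ s_2,\ e_2,\ \dots,\ e_{r-1},\ b_r,\ s_r,$$
listed from left to right. Each adjacent state is proposed with probability $1/4$, and the remaining probability is on the diagonal.

There are two multipliers, $\lambda=(\mu,\mu')$. Set
$$z_1=1+M\mu,\qquad z_{i+1}=z_i+D_1(\mu)-D_{i+1}(\mu),\qquad\Delta=M(\mu'-\mu),$$
and define
$$v(g,\lambda)=0,\quad v(s_i,\lambda)=z_i,\quad v(b_i,\lambda)=z_i+D_i(\mu),\quad v(e_i,\lambda)=z_i+\Delta.$$
These expressions are affine in $(\mu,\mu')$, so they specify $f$, $p_1$ and $p_2$. The coefficient of $\mu$ in $z_i$ is at least $M$. Hence the penalties are nonnegative, and $g$ is the only feasible state.

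Notice that $v(b_{i+1},\lambda)=z_i+D_1(\mu)$. As $\Delta$ goes from $0$ to $D_1(\mu)$, the elevator $e_i$ rises from the height of the well $s_i$ to that of the barrier $b_{i+1}$. The depths do not register this motion.

**Lemma 1.** *Suppose that $D_1(\mu)\ge\dots\ge D_r(\mu)>0$ and $0\le\Delta\le D_1(\mu)$. Then the elevator path has exactly $r$ nonglobal local minima, and their depths are $D_1(\mu),\dots,D_r(\mu)$.*

*Proof.* The nonglobal local minima are the wells $s_i$, with $e_i$ joined to $s_i$ when $\Delta=0$. Since $0<z_1\le\dots\le z_r$, no state to the right of $s_i$ is lower than $s_i$. A path from $s_i$ to a lower state must therefore pass through $b_i$. The heights of $b_1,\dots,b_r$ are nondecreasing, and $e_l$ is no higher than $b_{l+1}$. Thus $g$ is accessible from $s_i$ at the height of $b_i$. $\square$

## 3 Markov Chain Model and Main Results

Put $U_k(x)=(v(x,\lambda_k)-f^*)/\tau_k$, so that $d_i(U_k)=d_i(\lambda_k)/\tau_k$. Step $k$ takes the state $Y_k$ to $Y_{k+1}$ according to
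$$Q_k(x,y)=\Gamma(x,y)\exp\bigl(-[U_k(y)-U_k(x)]^+\bigr),\qquad y\ne x,$$
with the remaining probability on the diagonal. The algorithm *converges* if $\Pr\{Y_k\in G\}\to1$ for every initial state.

### 3.1 Structuring the Schedule

Divide the steps $0,1,2,\dots$ into consecutive finite intervals $I_1,I_2,\dots$, called *stages*, of lengths $L_j\ge1$. A *design* consists of these stages together with:

- positive nonincreasing temperatures $\theta_j\to0$;
- positive nondecreasing reference pressures $\mu_j\to\infty$;
- pairs $(S_i,P_i)$, $1\le i\le r$, such that the numbers $D_{i,j}=S_i+\mu_jP_i$ satisfy $D_{1,j}\ge\dots\ge D_{r,j}>0$ for every $j$.

These requirements imply $P_1\ge\dots\ge P_r\ge0$. The pairs play the role of the static and penalty depths of Ohlmann et al. (2004).

An instance and its schedules *conform* to the design if two conditions hold. First, throughout stage $j$ the temperature is $\theta_j$ and the pressure vector is constant. Second, for all large $j$ and all $k\in I_j$,
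$$d_i(\lambda_k)\le D_{i,j}\quad(1\le i\le r),\qquad d_{r+1}(\lambda_k)=0.$$
Finally, define
$$x_{i,j}=\min\{1,L_je^{-D_{i,j}/\theta_j}\},\qquad\Pi_j=\prod_{i=1}^rx_{i,j}.$$

### 3.2 The Worst-Case Condition

**Theorem 1.** *Fix a design.*

*(a) If $\sum_j\Pi_j=\infty$, then the algorithm converges for all conforming instances and schedules, with any number of multipliers.*

*(b) Suppose that $\sum_j\Pi_j<\infty$ and*
$$\inf_j\frac{\mu_{j+1}-\mu_j}{D_{1,j}}>0.\tag{3}$$
*For every $\varepsilon>0$, there are an elevator path and conforming schedules under which the algorithm, started at $s_r$, has positive probability of never visiting $G$. In stage $j$, the depths are exactly $D_{1,j},\dots,D_{r,j}$ and both multipliers lie in $[\mu_j,(1+\varepsilon)\mu_j]$.*

Under (3), divergence of $\sum_j\Pi_j$ is thus necessary and sufficient for a design to guarantee convergence. Linear pressure $\mu_j=j$ satisfies (3) when $P_1=0$, and geometric pressure always satisfies it. No regularity is required of the stage lengths.

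For comparison, set both multipliers of the elevator path equal to $\mu_j$. The depths are unchanged, and (1) says that convergence is equivalent to $\sum_jx_{1,j}=\infty$. If $r\ge2$, the depths are equal, and $x_{1,j}$ is of order $1/j$, then equal multipliers succeed while nearly equal multipliers can fail.

#### 3.2.1 Logarithmic Cooling

**Corollary 1.** *Let $S_1\ge\dots\ge S_r>0$ and $\tau_k=c/\ln(k+2)$. Consider all instances and compression schedules such that, for all large $k$, we have $d_i(\lambda_k)\le S_i$ for $i\le r$ and $d_{r+1}(\lambda_k)=0$.*

*(a) They all converge if and only if $c\ge S_1+\dots+S_r$.*

*(b) Let $0<a<1$, and restrict attention to schedules with $\|\lambda_k\|=O(k^a)$. They all converge if $c>c^*(a)$, where $c^*(a)$ is given by (2). At least one fails if $c<c^*(a)$.*

*In both parts, the failures occur with two constraints and penalties in $\{0,1\}$.*

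The threshold (2) tends to Hajek's constant $S_1$ as $a\to0$, and to the sum of the depths as $a\to1$.

The spectral-gap approach to time-dependent energies asks that the energy drift more slowly than the chain relaxes. Comparing a drift of order $k^{a-1}$ with a gap of order $k^{-S_1/c}$ leads to $c>S_1/(1-a)$, and gives nothing for linear growth. The threshold (2) is strictly smaller for every $r$. It approaches $S_1/(1-a)$ when the depths are equal and $r\to\infty$.

#### 3.2.2 Individual Instances

The *$R$-fold repetition* of a schedule uses $(\tau_{\lfloor k/R\rfloor},\lambda_{\lfloor k/R\rfloor})$ at step $k$.

**Theorem 2.** *There is an instance with nine states and two constraints that has the following property. Let $A$ be any set of positive integers, and let the cooling schedule satisfy $\sum_ke^{-1/\tau_k}<\infty$. Then there is a compression schedule, with $d_1(\lambda_k)\ge1$ for all $k$, such that the $R$-fold repetition converges if and only if $R\in A$.*

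Taking $A=\{1\}$ gives a schedule that converges although $\sum_ke^{-d_1(\lambda_k)/\tau_k}<\infty$, and that fails when run at half speed. Any condition of the form $\sum_k\varphi(\tau_k,\lambda_k)=\infty$, with $\varphi\ge0$, is invariant under repetition. No such condition can characterize convergence on this instance.

#### 3.2.3 Outline of Proof

Monotonicity of the schedules reduces convergence to recurrence of $G$. Section 4 bounds every Dirichlet eigenvalue by the corresponding depth, and deduces that the chance of reaching $G$ in a stage is at least a constant times $\Pi_j$. This argument needs stages longer than a fixed constant. Shorter stages are handled together, by averaging over the times at which a spanning forest can be followed.

In the elevator path, the two multipliers take turns rising, which moves the elevators up and down. Each lift has a fixed chance of carrying the process over a barrier, away from $g$. Section 5 shows that the difficult barriers must consequently be climbed within a few stages of each other. Their probabilities then multiply.

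## 4 Climbing Every Barrier

This section proves a sufficient condition that also permits some variation within a stage.

**Theorem 3.** *The algorithm converges under either of the following conditions.*

*(a) There is a nondecreasing sequence $H_k$ such that $\sum_id_i(U_k)\le H_k$ for all large $k$, and $\sum_ke^{-H_k}=\infty$.*

*(b) There are stages $I_j$, a constant $B$, and numbers $\delta_{i,j}\ge0$ $(1\le i\le r)$, nondecreasing in $j$, with the following properties. For all large $j$ and all $k,k'\in I_j$,*
$$\max_x|U_k(x)-U_{k'}(x)|\le B,\qquad d_i(U_k)\le\delta_{i,j}\quad(i\le r),\qquad d_{r+1}(U_k)=0.$$
*Moreover, $\sum_j\prod_{i=1}^r\min\{1,L_je^{-\delta_{i,j}}\}=\infty$.*

Let $V=\mathcal S\setminus G$ and $n=|V|$, and let $\gamma$ be the least positive entry of $\Gamma$. By Assumption 2, there is a $k_0$ from which on $U_k(x)$ is positive, nondecreasing and unbounded for each $x\in V$. Also $U_k=0$ on $G$. The kernel $Q_k$ is reversible for the weights $w_k=e^{-U_k}$.

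**Lemma 2.** *If, from every initial state, the process almost surely visits $G$ infinitely often, then the algorithm converges.*

*Proof.* For $k\ge k_0$ we have $w_kQ_k=w_k\ge w_{k+1}$. Hence, for $k\ge t\ge k_0$, the measure $w_tQ_t\cdots Q_{k-1}$ dominates $w_k$. Its mass on $G$ is at least $|G|$ and its total mass is $|G|+w_t(V)$. Its mass on $V$ is therefore at most $w_t(V)$.

Since $w_t(g)=1$ for $g\in G$, it follows that
$$\Pr\{Y_k\in V\mid Y_t=g\}\le w_t(V).$$
Conditioning on the first visit to $G$ after time $t$ gives $\limsup_k\Pr\{Y_k\in V\}\le w_t(V)$. Now let $t\to\infty$. $\square$

The relation between depths and small eigenvalues is classical (Freidlin and Wentzell, 1998, Chapter 6). We need a bound that is uniform over energies, and obtain it by the path method of Holley and Stroock (1988). A hat denotes restriction of a matrix to $V\times V$.

**Lemma 3.** *For $k\ge k_0$, the eigenvalues $\nu_1\le\dots\le\nu_n$ of $I-\hat Q_k$ satisfy $\nu_i\ge c_1e^{-d_i(U_k)}$, where $c_1=\gamma/n^2$.*

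*Proof.* We omit the index $k$. Let $Z$ consist of $G$ and one state from each of the $i-1$ deepest nonglobal local minima, using all of them if there are fewer.

From every $x$, the set $Z$ is accessible at height $U(x)+d_i(U)$. This is clear if $x$ belongs to $G$ or to a selected local minimum. Otherwise a lower state is accessible at that height, and the claim follows by induction over the values of $U$.

Let $\phi$ vanish on $Z$. The quadratic form of $I-\hat Q$ in $\ell^2(w)$ is
$$\mathcal E(\phi)=\sum_{\{y,z\}\subset\mathcal S}\Gamma(y,z)\min\{w(y),w(z)\}\,(\phi(y)-\phi(z))^2.$$
Join $x$ to $Z$ by a path of at most $n$ distinct edges on which $w\ge w(x)e^{-d_i(U)}$. The Cauchy–Schwarz inequality gives
$$w(x)\phi(x)^2\le n\gamma^{-1}e^{d_i(U)}\mathcal E(\phi).$$
Sum over $x\in V$. The admissible functions have codimension at most $i-1$ among functions on $V$, so the Courant–Fischer theorem completes the proof. $\square$

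We next recall the matrix-tree theorem in the form needed here; see Chaiken (1982) and Freidlin and Wentzell (1998, Chapter 6, §3). Let $Q$ be an irreducible kernel on $\mathcal S$ and let $\kappa\ge0$. Adjoin a symbol $\dagger$ and set $Q(x,\dagger)=\kappa$. A *forest* is a map $F:V\to\mathcal S\cup\{\dagger\}$ whose iteration takes every state out of $V$. Its weight is $\prod_{x\in V}Q(x,F(x))$. Then the following hold.

- The total weight of all forests is $\det((1+\kappa)I-\hat Q)$.
- Let $h_\kappa$ be the function on $\mathcal S$ that equals $1$ on $G$ and satisfies $(1+\kappa)h_\kappa=Qh_\kappa$ on $V$. For $x\in V$, the value $h_\kappa(x)$ is the fraction of the total weight carried by forests that take $x$ to $G$.

For $\kappa>0$, we have $h_\kappa(x)=E_x(1+\kappa)^{-T}$, where $T$ is the hitting time of $G$ under $Q$.

**Lemma 4.** *For each $B$ there are constants $L_0$ and $c_2>0$, depending only on $B$ and the instance, with the following property. Suppose that $t\ge k_0$, that $L\ge L_0$, and that $\max_x|U_k(x)-U_t(x)|\le B$ for $t\le k<t+L$. From any state at time $t$, the probability of visiting $G$ by time $t+L$ is at least*
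$$c_2\prod_{i=1}^n\min\{1,Le^{-d_i(U_t)}\}.$$

*Proof.* Let $Q=Q_t$, and define $h_\kappa$ as above. Retaining only the forests that do not use $\dagger$ gives
$$h_\kappa(x)\ge\frac{\det(I-\hat Q)}{\det((1+\kappa)I-\hat Q)}=\prod_{i=1}^n\frac{\nu_i}{\nu_i+\kappa}.\tag{4}$$
Halving $\kappa$ multiplies each forest weight by a number in $[2^{-n},1]$, so
$$h_{\kappa/2}\le2^nh_\kappa.\tag{5}$$

Let $\mathcal Q$ be the compact set of stochastic matrices whose off-diagonal entries are within a factor $e^{2B}$ of those of $Q$. It contains $Q_t,\dots,Q_{t+L-1}$. Run these $L$ kernels and then use $Q$ forever. Call the resulting chain $X$, let $T$ be its hitting time of $G$, and put $\tilde h_\kappa(x)=E_x(1+\kappa)^{-T}$. We claim that, with $\Lambda=e^{4Bn}$,
$$\Lambda^{-1}h_\kappa\le\tilde h_\kappa\le\Lambda h_\kappa\qquad(\kappa>0).\tag{6}$$

Consider functions equal to $1$ on $G$. The map that replaces $h(x)$ by $(1+\kappa)^{-1}\min_{Q'\in\mathcal Q}Q'h(x)$ at each $x\in V$ is a contraction in the supremum norm. Let $h^-$ be its fixed point. The rows of $Q'$ can be chosen independently, so one matrix in $\mathcal Q$ attains all the minima. The forest formula for that matrix shows that $h^-\ge\Lambda^{-1}h_\kappa$.

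The process $(1+\kappa)^{-(k\wedge T)}h^-(X_{k\wedge T})$ is a bounded submartingale, and hence $\tilde h_\kappa\ge h^-$. Replacing the minimum by a maximum gives a supermartingale and proves the other half of (6).

Choose $L_0\ge1$ with $2^n\Lambda e^{-L_0/4}\le1/(2\Lambda)$, and put $\kappa=L_0/L\le1$. Since $(1+\kappa/2)/(1+\kappa)\le e^{-\kappa/4}$, on the event $T>L$ we have
$$(1+\kappa)^{-T}\le e^{-L_0/4}(1+\kappa/2)^{-T}.$$
Together with (5) and (6), this yields
$$\Pr\nolimits_x\{T\le L\}\ge\tilde h_\kappa(x)-e^{-L_0/4}\tilde h_{\kappa/2}(x)\ge\frac{h_\kappa(x)}{2\Lambda}.$$
Finally, $\nu/(\nu+\kappa)\ge\frac12\min\{1,\nu/\kappa\}$. The result follows from (4) and Lemma 3. $\square$

The next lemma requires no relation between the energies at successive steps.

**Lemma 5.** *There is a constant $c_3>0$, depending only on the instance, such that the following holds for all large even $N$. Suppose that $H\le2\ln N$ and that $\sum_id_i(U_k)\le H$ for $N/2\le k<N$. Then $[N/2,N)$ contains disjoint intervals of steps, with associated numbers $y_t$ whose sum is at least $c_3Ne^{-H}$. From any state at the start of the interval associated with $y_t$, the process is in $G$ after its last step with probability at least $y_t$.*

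*Proof.* Take $\kappa=0$. For each step $k\in[N/2,N)$, Lemma 3 shows that the total forest weight for $Q_k$ is at least $c_1^ne^{-H}$. The number of forests depends only on the instance. Hence there are a constant $c_4\in(0,1]$, a single forest $F$, and steps $k_1<\dots<k_q$ in $[N/2,N)$ such that $q\ge c_4N$ and
$$\prod_{x\in V}Q_{k_l}(x,F(x))\ge c_4e^{-H}\qquad(1\le l\le q).\tag{7}$$
Order $V$ as $\xi_1,\dots,\xi_n$ so that $F(\xi_i)\in G\cup\{\xi_{i+1},\dots,\xi_n\}$. For $0\le t\le q-n$, set
$$y_t=\gamma^{\,k_{t+n}-k_{t+1}+1}\prod_{i=1}^nQ_{k_{t+i}}(\xi_i,F(\xi_i)).$$

Consider the following trajectory over the steps $[k_{t+1},k_{t+n}]$. At step $k_{t+i}$ it moves to $F(\xi_i)$ if it is at $\xi_i$, and in every other case it holds. From any initial state it ends in $G$. Holding has probability at least $\gamma$, so the trajectory has probability at least $y_t$.

Each step belongs to at most $n$ of these intervals. Each factor in (7) occurs in at most one $y_t$, and all those factors are at most $1$. Therefore
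$$\prod_{t=0}^{q-n}y_t\ge\gamma^{nN}(c_4e^{-H})^q.$$
Put $q'=q-n+1$. For large $N$, the quantities $N/q'$, $q/q'$ and $(n-1)H/q'$ are bounded. The geometric mean of the $y_t$ is thus at least a constant times $e^{-H}$, and so is their arithmetic mean.

Some residue class of $t$ modulo $n$ carries at least a fraction $1/n$ of the sum of the $y_t$. The intervals in that class are disjoint. $\square$

*Proof of Theorem 3.* By Lemma 2 and the Markov property, it is enough to find disjoint intervals of steps in which the probabilities of visiting $G$ have lower bounds that are uniform in the starting state and have infinite sum.

(a) Let $N$ range over the powers of two. Cauchy condensation gives $\sum_NNe^{-H_N}=\infty$. The terms with $H_N>2\ln N$ have a finite sum. Apply Lemma 5 with $H=H_N$ to all the other large $N$.

(b) If the series restricted to stages with $L_j\ge L_0$ diverges, apply Lemma 4 to those stages. Otherwise the series over stages with $L_j<L_0$ diverges. Its $j$th term is at most $L_0^r\exp(-\sum_i\delta_{i,j})$. Part (a) then applies with $H_k=\sum_i\delta_{i,j}$ for $k\in I_j$. $\square$

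## 5 Riding the Elevators Back

Fix a design satisfying (3), and take any $M\ge\sup_jD_{1,j}/(\mu_{j+1}-\mu_j)$. On the elevator path, use the pressure vector
$$\lambda_k=\begin{cases}(\mu_j,\ \mu_j),&k\in I_j,\ j\text{ even},\\(\mu_j,\ \mu_j+D_{1,j}/M),&k\in I_j,\ j\text{ odd}.\end{cases}\tag{8}$$
The choice of $M$ makes both coordinates nondecreasing. In even stages $e_i$ is level with $s_i$, and in odd stages it is level with $b_{i+1}$.

**Theorem 4.** *Use the pressures (8) and any cooling schedule with $\tau_k\le\theta_j$ for $k\in I_j$. If $\sum_j\Pi_j<\infty$, then the process started at $s_r$ has positive probability of never reaching $b_1$.*

Call the move $s_i\to b_i$ *climb $i$*. At any step of stage $j$, its conditional probability given the past is at most $e^{-D_{i,j}/\theta_j}$. For $1\le i<r$, define
$$C_i=\{s_i,e_i,b_{i+1}\},\qquad W_i=C_1\cup\dots\cup C_i.$$
The process can leave the cell $C_i$ to the left only by climb $i$.

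Put $\eta=64^{-r}/(8r)$. Barrier $i$ is *closed* in stage $j$ if $x_{i,j}\le\eta$, and *open* otherwise. Since $x_{1,j}\le\dots\le x_{r,j}$, if barrier $i$ is closed then so are barriers $1,\dots,i$.

Our first lemma shows that progress toward a closed barrier is soon lost.

**Lemma 6.** *There is a $\rho<1$, depending only on $r$, with the following property. Let $i<r$, and suppose that barrier $i$ is closed in each of $q$ consecutive stages. From any state at their start, the probability of remaining in $W_i$ through all their steps is at most $2\rho^q$.*

*Proof.* Any four consecutive stages contain the last step of an even stage together with the next two steps. Suppose that the process is in $C_l$ before these three steps. We bound the chance that it then occupies $e_l$, $b_{l+1}$ and $s_{l+1}$ in turn.

At the first step, $e_l$ is a lowest state of $C_l$, so the process moves to it or stays there with probability at least $1/4$. The second step belongs to an odd stage, so the move $e_l\to b_{l+1}$ has probability $1/4$. The move $b_{l+1}\to s_{l+1}$ always has probability $1/4$. Thus the process leaves $C_l$ to the right with probability at least $1/64$.

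Now take $4r$ consecutive stages in which barrier $i$ is closed, and modify the process by rejecting climbs $1,\dots,i$. While the modified process is in $W_i$, its cell index cannot decrease. It has $r$ opportunities of the kind just described, so it leaves $W_i$ with probability at least $64^{-r}$.

Couple the original and modified processes until the first suppressed climb. The probability of such a climb in these stages is at most
$$\sum_jL_je^{-D_{i,j}/\theta_j}\le4r\eta=64^{-r}/2.$$
The original process therefore leaves $W_i$ with probability at least $64^{-r}/2$. Iterating proves the lemma with $\rho=(1-64^{-r}/2)^{1/(4r)}$. $\square$

Stage lengths and temperatures may vary abruptly, so the process could conceivably gain by making different climbs in different stages. It cannot, because it meets the shallow barriers first.

**Lemma 7.** *If $j_r\le j_{r-1}\le\dots\le j_1$, then $\prod_{i=1}^rx_{i,j_i}\le\max_l\Pi_{j_l}$.*

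*Proof.* Let $i>i'$ and $j<j'$. The difference $D_{i',j}-D_{i,j}$ is nonnegative and nondecreasing in $j$, and the same is true after division by $\theta_j$. Hence an inequality $L_je^{-D_{i,j}/\theta_j}>L_{j'}e^{-D_{i,j'}/\theta_{j'}}$ remains true when $i$ is replaced by $i'$. In particular,
$$x_{i,j}>x_{i,j'}\quad\Longrightarrow\quad x_{i',j}\ge x_{i',j'}.\tag{9}$$

Suppose that the $j_i$ are not all equal, and let $j<j'$ be their two smallest values. Every index assigned to $j$ exceeds every index assigned to $j'$. If $x_{i,j}\le x_{i,j'}$ for all indices $i$ assigned to $j$, reassign them all to $j'$. Otherwise reassign all the indices at $j'$ to $j$.

By (9), the product does not decrease in either case. The sequence stays ordered and has one fewer distinct value. Repeat until only one value remains. $\square$

*Proof of Theorem 4.* First start the process at $s_r$ at the beginning of stage $J$, and consider a trajectory that reaches $b_1$. Let $k_1$ be the step of its first climb $1$. For $i\ge2$, let $k_i$ be the step of its last climb $i$ before $k_1$. Then $k_r<\dots<k_1$. For $i<r$, the process stays in $W_i$ from time $k_{i+1}+1$ to time $k_1$. Let $j_i$ be the stage containing $k_i$.

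Let $l$ be the least $i<r$ for which barrier $i$ is open in some stage of $[j_{i+1},j_i]$. Put $l=r$ if there is no such $i$. If $l<r$, let $j^*$ be the last stage of $[j_{l+1},j_l]$ in which barrier $l$ is open, and redefine $j_{l+1}=\dots=j_r=j^*$. We now have $J\le j_r\le\dots\le j_1$, with the following properties.

1. For each $i\le l$, climb $i$ occurs in stage $j_i$.
2. For each $i>l$, we have $x_{i,j_i}>\eta$.
3. For each $i<r$, throughout the stages strictly between $j_{i+1}$ and $j_i$, barrier $i$ is closed and the process stays in $W_i$.

Fix $l$ and $(j_1,\dots,j_r)$. We bound the probability that these properties hold. In property 1, discard the requirements for which $x_{i,j_i}=1$, and take a union bound over the steps at which the other climbs occur. Those steps are distinct, and they lie outside the disjoint intervals in property 3. The Markov property and Lemma 6 give the bound
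$$\prod_{i\le l}x_{i,j_i}\prod_{i<r}2\rho^{\,j_i-j_{i+1}-1}.$$
By property 2 and Lemma 7, this is at most
$$\eta^{-r}(2/\rho)^r\rho^{\,j_1-j_r}\sum_{i=1}^r\Pi_{j_i}.$$

When one coordinate $j_i$ is fixed, the sum of $\rho^{j_1-j_r}$ over the others is at most $(1-\rho)^{-(r-1)}$. Summing over $l$ and all the sequences shows that $b_1$ is ever reached with probability at most
$$c_5\sum_{j\ge J}\Pi_j,$$
where $c_5$ depends only on $r$.

Choose $J$ so that this is less than $1$. The process started at $s_r$ at time zero holds there until stage $J$ with positive probability, and the theorem follows. $\square$

**Remark.** A stable ordering of the states does not prevent this failure. Take all the pairs $(S_i,P_i)$ equal, and let $\tau_k=\theta_j$ on $I_j$. Stop the elevators short of each endpoint by $\min\{\theta_j,D_{1,j}/3\}$. In every stage there are then the same four levels in the same strict order: $g$, the wells, the elevators and the barriers. The proof is unchanged, except that $64$ becomes $64e^2$. What is lost relative to the one-multiplier model is the monotonicity in time of the gaps between levels.

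## 6 Tuning the Schedule to the Clock

We now prove Theorem 2. The schedule consists of trials whose success probabilities peak at a chosen value of $R$. We sharpen each peak by taking powers, and then repeat the trial many times. This form of amplification is familiar from probabilistic automata (Freivalds, 1981; see Rote, 2024).

The instance has the following states.

| state | $g$ | $s_1$ | $s_2$ | $b_1$ | $b_2$ | $b_3$ | $o$ | $e_1$ | $e_2$ |
|---|---|---|---|---|---|---|---|---|---|
| $f$ | 0 | 0 | 0 | 1 | 3 | 5 | 0 | 3 | 1 |
| $p_1$ | 0 | 1 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| $p_2$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 |

Its edges form the five paths
$$o-b_1-s_1,\qquad o-b_2-s_2,\qquad o-b_3-g,\qquad s_1-e_1-o,\qquad s_2-e_2-o.$$
Each adjacent state is proposed with probability $1/10$, and the remaining probability is on the diagonal. We use the pressures
$$\lambda_k=\bigl(11(k+1),\ 11(k+1)+\Delta_k\bigr),\qquad\Delta_k\in\{-4,-2,2,4,6\}.$$
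Both coordinates increase, whatever offsets $\Delta_k$ are chosen.

The values of adjacent states always differ by at least $1$. The moves $b_1\to s_1$, $b_2\to s_2$, $b_3\to g$ and $e_i\to o$ are always downhill. The move $o\to b_i$ is downhill exactly when $\Delta_k>2i-1$. The move $s_1\to e_1$ is downhill exactly when $\Delta_k=-4$, and $s_2\to e_2$ exactly when $\Delta_k<0$. In particular, $o$ or $s_1$ is always a local minimum, so $d_1(\lambda_k)\ge1$.

A *rest* is a long run of steps with one offset; its length is specified later. For positive integers $\ell$ and $q$, an *$(\ell,q)$-trial* consists of:

1. a rest at $-4$;
2. $\ell$ steps at $2$;
3. $q$ rounds, each made of one step at $4$, a rest at $2$ and a rest at $-2$;
4. a rest at $6$.

The *ideal process* rejects all uphill moves and continues each rest until it reaches a state with no lower neighbor. It ends every trial in $\{s_1,s_2,g\}$.

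**Lemma 8.** *Let $\omega=9/10$. Under $R$-fold repetition, the ideal process started at $s_1$ or $s_2$ ends an $(\ell,q)$-trial at $g$ with probability*
$$\pi_{\ell,q}(R)=\frac13\,\omega^{R\ell}\left(\frac{1-\omega^R}{2}\right)^q.$$
*For every positive integer $R_0$ and every $\varepsilon>0$, there are $\ell$ and $q$ such that $\pi_{\ell,q}(R)\le\varepsilon\,\pi_{\ell,q}(R_0)$ for all $R\ne R_0$.*

*Proof.* The first rest brings the process to $o$. It stays there during part 2 with probability $\omega^{R\ell}$. Otherwise it is carried to $s_1$, where it remains for the rest of the trial.

Consider a round started at $o$. After the $R$ steps at offset $4$, the process is in $\{b_2,s_2\}$ with probability $(1-0.8^R)/2$. It is at $b_2$ with probability
$$\sum_{t=1}^R0.8^{t-1}(0.1)\,0.9^{R-t}=0.9^R-0.8^R.$$
The rest at $2$ sends half of the mass at $b_2$ to $s_2$, leaves the mass at $s_2$ in place, and sends everything else to $s_1$. The mass at $s_2$ is then $(1-\omega^R)/2$. The rest at $-2$ returns exactly this mass to $o$.

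The last rest takes $o$ to $g$ with probability $1/3$. This proves the formula.

Next, $\pi_{\ell,q}(R+1)/\pi_{\ell,q}(R)=\omega^\ell\sigma_R^q$, where $\sigma_R=(1-\omega^{R+1})/(1-\omega^R)$ decreases strictly to $1$. Put $\sigma_0=\infty$, and choose $\ell/q$ so that
$$\sigma_{R_0}<\omega^{-\ell/q}<\sigma_{R_0-1}.$$
Then $\pi_{\ell,q}$ increases strictly up to $R_0$ and decreases strictly after it. Hence $\sup_{R\ne R_0}\pi_{\ell,q}(R)/\pi_{\ell,q}(R_0)<1$. Multiplying $\ell$ and $q$ by a common integer raises this ratio to that power. $\square$

*Proof of Theorem 2.* If $A$ is nonempty, take a sequence $R_1,R_2,\dots$ in $A$ that contains each element infinitely often. By Lemma 8, there is for each $j$ a trial whose success probability satisfies $\pi_j(R)\le2^{-j}\pi_j(R_j)$ for $R\ne R_j$. Let block $j$ of the schedule consist of $\lceil1/\pi_j(R_j)\rceil$ copies of this trial.

The success probabilities in block $j$ sum to at least $1$ if $R=R_j$, and to at most $2^{1-j}$ otherwise. Their sum over all trials therefore diverges exactly when $R\in A$. If $A$ is empty, using one $(j,1)$-trial for each $j$ has the same property.

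Make the $t$th rest so long that, from any state, the process that rejects uphill moves fails to settle with probability at most $2^{-t}$. Repetition only lengthens the rests. Under $R$-fold repetition, the probabilities of uphill moves are bounded by the terms of a series with sum $R\sum_ke^{-1/\tau_k}<\infty$.

Fix $R$, and start the actual and ideal processes at any common state at the beginning of trial $i$. By the preceding estimates, they can be coupled to agree at the ends of all subsequent trials, except with probability at most some $\varepsilon_i\to0$.

If $R\in A$, the ideal process reaches $g$ almost surely. The actual process therefore visits $g$ after the start of trial $i$ with probability at least $1-\varepsilon_i$. It follows that $g$ is almost surely visited infinitely often, and Lemma 2 gives convergence.

If $R\notin A$, choose $i$ so that $\varepsilon_i$ and the success probabilities from trial $i$ onward sum to less than $1$. The actual process started at $s_1$ holds there until trial $i$ with positive probability. With positive probability it then ends every later trial outside $G$, so it does not converge. $\square$

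## 7 Proof of Main Result

*Proof of Theorem 1.* For part (a), apply Theorem 3(b) with $B=0$ and $\delta_{i,j}=D_{i,j}/\theta_j$. These bounds are nondecreasing in $j$ because $P_i\ge0$.

For part (b), use the pressures (8), with $\tau_k=\theta_j$ on $I_j$. The ratios $D_{1,j}/\mu_j$ are bounded, so we may enlarge $M$ until $D_{1,j}/M\le\varepsilon\mu_j$ for all $j$. Lemma 1 gives the stated depths. Every path from $s_r$ to $g$ passes through $b_1$, so Theorem 4 completes the proof. $\square$

*Proof of Corollary 1.* For the failures in both parts, take $P_i=0$, $M=1$ and $\mu_j=S_1j$ in §5. Every infeasible state then has penalty vector $(1,0)$ or $(0,1)$.

(a) If $c\ge\sum_iS_i$, apply Theorem 3(a) with $H_k=\ln(k+2)$. If $c<\sum_iS_i$, take stages of length one and $\theta_j=\tau_{j-1}$. Then $\Pi_j=(j+1)^{-\sum_iS_i/c}$ is summable, and Theorem 4 applies.

(b) Since the $S_i$ are nonincreasing,
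$$\psi:=\sum_{i=1}^r\left[\frac{S_i}{c}-(1-a)\right]^+=\max_{0\le l\le r}\left\{\frac{S_1+\dots+S_l}{c}-l(1-a)\right\}.$$
Thus $\psi<a$ when $c>c^*(a)$, and $\psi>a$ when $c<c^*(a)$.

Suppose that $\psi<a$. For $k\ge k_0$, each $U_k(x)$ is nondecreasing and $\sum_xU_k(x)=O(k^a\ln k)$. For each large power of two $N$, take $\lfloor N/L\rfloor$ disjoint intervals of length $L=\lfloor N^{1-a}/\ln N\rfloor$ in $[N,2N)$. Their number is of order $N^a\ln N$. On at least half of them, $\sum_xU_k(x)$ therefore increases by at most a constant $B$ independent of $N$.

Make those intervals stages, and make every remaining step a stage by itself. For the stages in $[N,2N)$, put $\delta_{i,j}=(S_i/c)\ln(2N+2)$. They contribute at least $N^{a-\psi-o(1)}$ to the series in Theorem 3(b). The series diverges, so the algorithm converges.

Suppose instead that $\psi>a$. Let $I_j=[\lceil(j-1)^{1/a}\rceil,\lceil j^{1/a}\rceil)$, and let $\theta_j$ be the temperature at its first step. The pressures (8) are $O(k^a)$. Up to constant factors, $L_j$ is $j^{(1-a)/a}$ and $e^{-S_i/\theta_j}$ is $j^{-S_i/(ac)}$. Hence $\Pi_j=O(j^{-\psi/a})$ is summable, and Theorem 4 applies. $\square$

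## 8 Conclusion

The criterion of Ohlmann et al. (2004) relies on the constraints sharing one multiplier. Two nondecreasing multipliers can have an oscillating difference, which can undo progress between barriers without changing any depth. A guarantee must then account for every local minimum. Under Assumptions 1 and 2 and the increment condition (3), the product series of Theorem 1 is the exact guarantee, and more than two multipliers make it no worse.

Three questions remain open. We have not decided the boundary case $c=c^*(a)$ for $0<a<1$. When (3) fails, our condition is still sufficient, but we have not determined the exact worst-case condition. Finally, our sufficiency proof uses symmetric generation, and we do not know whether it extends to the weaker level irreducibility allowed in the one-multiplier theory.
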